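# Fast Lattice Pricing of American Options without Finding the Exercise Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

FFT-based algorithms for pricing an American option on a $T$-step lattice follow the exercise boundary from row to row, and they are fast because that boundary moves slowly. We ask whether the boundary has to be found at all, and show that it does not. Our bounds count exact arithmetic operations for stencils of fixed radius and dimension, with weights that may depend on time but not on position.

If the exercise region of each row is a half-line, we compute the price in $O(T\log^3 T)$ work, however the boundary jumps. For constant three-point weights we need $O(T\log^2 T)$ work and $O(T)$ span, matching the bounds of Ahmad et al. for a boundary that moves at most one cell per step. We obtain $\tilde O(T)$ work for a continuation interval whose two exercise sides can be told apart, and $\tilde O(T^d)$ work, in place of $\Theta(T^{d+1})$, for coordinatewise monotone exercise regions in $d$ dimensions. When dividend yields are nonnegative, these results cover calls, puts, strangles, baskets and spreads with arbitrary strike schedules and exercise dates.

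Finding the boundary is provably harder than pricing. When payoffs are given by a black box, listing a single boundary takes $\tilde\Theta(T^{3/2})$ work in the worst case.

## 1 Introduction

An **American option** may be exercised at any time up to its expiration, and a **Bermudan option** only on listed dates. Lattice methods [9, 6] price both by working backward from expiration. Each node receives the larger of its exercise value and a weighted sum of neighboring values from the previous row. With $T$ steps and $d$ assets, this takes $\Theta(T^{d+1})$ work.

Ahmad, Browne, Chowdhury, Das, Huang and Zhu [1] view this computation as a **nonlinear stencil**. They call a cell **red** if it takes the weighted sum and **green** if it takes the exercise value. For one asset with constant parameters, they obtain $O(T\log^2T)$ work and $O(T)$ span from two properties:

1. Each row has a single **red-green divider**.
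2. The divider moves by at most one cell per step.

Their algorithm locates the divider in every row and crosses the red region with FFTs.

The first property is robust: it holds for calls and puts whenever dividend yields are nonnegative. The second is fragile. Once the strike may depend on the date, every sequence of divider positions occurs (Proposition 2.4). So does fast pricing need a slowly moving divider? Does it need the divider at all?

**Our Contributions.** The answer to both questions is no. Table 1 lists our upper bounds. We call a stencil **simple** if it is one-dimensional, has at most three consecutive points, and has the same weights in every row. All stencils in [1] are simple. **Work** is the number of operations, **span** is the length of the longest chain of dependent operations, and $\tilde O$ hides powers of $\log T$.

**Table 1.** Work to compute the price. Here $\mathcal B$ is $T$ plus the total distance traveled by the boundary, which can be $\Theta(T^2)$.

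| Algorithm | Shape of each row | Boundary motion | Work |
|---|---|---|---|
| Nested loops | any | any | $\Theta(T^{d+1})$ |
| Ahmad et al. [1], simple stencils | one divider | one cell per step | $O(T\log^2T)$ |
| Gregory [12], three-point stencils | red interval, endpoints supplied | any | $O(\mathcal B\log T\log\mathcal B)$ |
| Theorem 2.9 | one divider | any | $O(T\log^2T)$ if simple, else $O(T\log^3T)$ |
| Theorem 3.3 | red interval, green cells reveal their side | any | $O(T\log^4T)$ if simple, else $O(T\log^5T)$ |
| Theorem 4.4, $d\ge2$ | monotone green region | any | $O(T^d\log^{d+2}T)$ |

We also prove two unconditional lower bounds for black-box payoffs, valid for randomized algorithms.

- Listing a single divider needs $\Omega(T^{3/2})$ payoff evaluations, and $\tilde O(T^{3/2})$ work suffices (Theorem 5.1). Hence no algorithm that locates the divider in every row can match Theorem 2.9.
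- Knowing only that each row changes color at most twice, pricing needs $\Omega(T^2)$ evaluations (Theorem 5.2).

**How These Algorithms Differ from Earlier Ones.** Ahmad et al. [2] treat linear stencils with fixed boundaries. Bentley et al. [4] allow time-dependent weights and regions that move at bounded speed. The convolution method for Bermudan options [13] transforms the whole grid at every exercise date.

The closest result is that of Gregory [12], who removes the speed limit in one dimension and pays for the distance traveled. He notes that $\mathcal B$ is not a universal lower bound, but regards it as the right parameter when the cells entering the region carry independent data. He leaves higher dimensions open. Our bounds allow independent data in every cell and do not involve $\mathcal B$. The two models differ: his algorithm is online and is told the endpoints, whereas ours must discover the colors from the values but may return to earlier rows.

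Our starting point is that one green cell makes a whole cone of earlier cells irrelevant, together with the part of the divider inside that cone. We cannot know in advance which cells these are. We therefore proceed optimistically, check distant rows at a frequency inversely proportional to their distance, and pay for each backtrack with the rows it eliminates.

Several ingredients are borrowed. Sweeping a lattice by diagonals goes back at least to Curran [10]. Lemma 2.5 abstracts the boundary recursion of [2], and we use the kernel product tree of [4]. Moving values across a rectangle by convolutions is folklore in lattice-path counting. The shapes of the exercise regions are classical; see [7].

**Consequences for Nonlinear Stencils.** The algorithms use neither the positivity of the weights nor the fact that the nonlinearity is a maximum. They apply to any linear stencil that is overwritten on a solution-dependent region of the stated shape.

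## 2 Calls and Puts with Arbitrary Schedules

### 2.1 The Stencil and Lattice Models

Fix constants $d,r\ge1$. Row $n$ is $n$ steps before expiration, and we draw row $0$ at the bottom. As in [1], arithmetic is exact and has unit cost. In cost bounds, $\log k$ means $1+\log_2k$. Vectors are compared coordinatewise.

**Definition 2.1.** A **red-green stencil** has a top box $D_T\subset\mathbb Z^d$ with sides at most $T$, rows $D_n=D_T+[-r(T-n),r(T-n)]^d$, and given values $G_0$ on $D_0$. For $n\ge1$ and $x\in D_n$, let
$$\lambda_n(x)=\sum_{\|s\|_\infty\le r}w_n(s)\,G_{n-1}(x-s),\qquad c_n(x)=\chi\big(n,x,\lambda_n(x)\big)\in\{-,0,+\}.$$
If $c_n(x)=0$, the cell is red and $G_n(x)=\lambda_n(x)$. Otherwise it is green and $G_n(x)=g(n,x,c_n(x))$. The functions $\chi$ and $g$ can be evaluated at unit cost on any arguments, in any order. The task is to compute $G_T$.

The stencil is **monotone** if only the colors $0$ and $+$ occur, and $c_n(x)=+$ implies $c_n(y)=+$ for all $y\ge x$ in $D_n$. It is an **interval stencil** if $d=1$ and each $c_n$ is nondecreasing in the order $-,0,+$.

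Neither condition relates the colors of different rows. In an **obstacle stencil**, $G_n=\max(\lambda_n,g_n)$, and a cell is green exactly when $g_n(x)>\lambda_n(x)$. A date without exercise has $g_n=-\infty$.

A **trapezoid** consists of a box in some row, called its top, together with that box enlarged by $rj$ in the row $j$ steps lower, for $j=1,\dots,h$. Its **size** is the larger of $h$ and the longest side of the top. **Solving** it means computing the top from the lowest row, its **base**.

A trapezoid of size $k$ becomes an instance with $T=k$ if we put enough all-green rows at the bottom, the last of which carries the base values. Our bounds therefore apply to trapezoids too.

In an **option lattice**, asset $i$ has price $S_n^i(x)=\sigma_n^iu_i^{x_i}$ with $\sigma^i_n>0$ and $u_i>1$. The weights $w_n(s)\ge0$ are discounted transition probabilities, and we require
$$\sum_sw_n(s)\,S^i_{n-1}(x-s)=\kappa^i_nS_n^i(x)\quad\text{with }\kappa_n^i\le1. \tag{1}$$
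In a risk-neutral tree, $\kappa_n^i=e^{-Y\Delta t}$ for the dividend yield $Y$ of that asset and step. So (1) says that yields are nonnegative. Rates, yields and volatilities may vary with time through $w_n$ and $\sigma_n$. An option with exercise values $g_n$ is the obstacle stencil with $G_0=\max(g_0,0)$.

### 2.2 Properties of the Red-Green Divider

Write $\Delta_if(x)=f(x+e_i)-f(x)$, where $e_i$ is the $i$th unit vector.

**Lemma 2.2.** *On an option lattice, suppose that $|\Delta_ig_n|\le\alpha\,\Delta_iS_n^i$ for $n=0$ and for every exercise date. Then $|\Delta_i\lambda_n|\le\alpha\kappa_n^i\,\Delta_iS^i_n$ for all $n\ge1$.*

*Proof.* The bound $|\Delta_if|\le\alpha\Delta_iS_n^i$ is preserved under taking maxima, so it holds for $G_0$. If it holds for $G_{n-1}$, then $w_n\ge0$ and (1) give the claim for $\lambda_n$. Since $\kappa_n^i\le1$, the bound then holds for $G_n$. ∎

**Corollary 2.3.** *On an option lattice with $d=1$, a call $g_n=S_n-K_n$ with arbitrary strikes and exercise dates is a monotone stencil. So is a put, after reflecting $x$.*

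*Proof.* By Lemma 2.2 with $\alpha=1$, the difference $g_n-\lambda_n$ is nondecreasing for a call and nonincreasing for a put. ∎

No restriction on the motion of the divider survives in this generality.

**Proposition 2.4.** *Let $d=1$ and suppose all $\kappa_n<1$. For $1\le n<T$, choose any $b_n$ with $b_n-1,b_n\in D_n$. There are positive strikes for which the first green cell of the call in row $n$ is $b_n$.*

*Proof.* Take $K_0=1$ and choose the other strikes in order. Positive strikes give $G_{n-1}\le S_{n-1}$ by induction, so $S_n-\lambda_n>0$. This function is strictly increasing by Lemma 2.2. Let $K_n$ be its value at $b_n-1$. ∎

We need two tools, both proved in Appendix A. The first handles a fixed set near which we have no structural information.

**Lemma 2.5 (Walls).** *Let $W\subset\mathbb R^d$ be a union of $O(1)$ hyperplanes. Suppose a subroutine solves, in $A(k)$ work, every trapezoid of size at most $k$ whose base, as a solid box, misses $W$. Suppose also that $A(k)/k^d$ is nondecreasing. Then any trapezoid of size $h$ can be solved in $O(A(h)\log h)$ work.*

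*The algorithm computes all cells of the trapezoid within $\ell_\infty$-distance $2r$ of $W$, in increasing order of rows. It calls the subroutine only on dyadic ranges of rows, counted from the base, in which those cells have already been computed.*

The second tool uses **skewed coordinates**. Shift row $n$ of a monotone stencil by $rn$ in every coordinate, and put $q=2r$. Cell $(n,x)$ now depends on the cells $(n-1,x-s)$ with $s\in[0,q]^d$. After a translation, $D_n=\prod_i[qn,N_i)$ with $N_i=O(T)$.

We extend the rows as follows. Cells with a negative coordinate have value $0$, as do the new cells of row $0$. Any other new cell is green with value $0$ if some $x_i\ge N_i$, and is red otherwise. The original values are unchanged, and the stencil is monotone on the nonnegative orthant.

A **block** is a set of cells $Q=(n,t]\times[a,b]$, where $0\le n<t\le T$ and $0\le a\le b$. Its **inputs** are the cells outside $Q$ on which some cell of $Q$ directly depends. Its **outputs** are its cells in row $t$ and its cells with $x_i>b_i-q$ for some $i$. We call $Q$ red if all its cells are red.

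Throughout, $\gamma=1$ for simple stencils and $\gamma=2$ otherwise.

**Lemma 2.6 (Block test).** *Let $Q$ be a block of a monotone stencil, with all sides at most $h$. Given its inputs, in $O(h^d\log^\gamma h)$ work we can either certify that $Q$ is red and compute its outputs, or find a green cell $(m,b)\in Q$. For simple stencils the span is $O(\log^2h)$.*

### 2.3 Algorithm for Monotone Stencils in One Dimension

We use skewed coordinates. Call $(n,x)$ a **corner** if $n=0$ or cell $(n,x)$ is green. From a corner rightward, the values of row $n$ cost $O(1)$ each, so the rows below are no longer needed. The **left data at $x$** of a row are its values in columns $x-q,\dots,x-1$.

The procedure $\mathrm{Advance}(n,x,h)$ moves a corner up and to the right. Here $h$ is a power of two and $t=\min(n+4h,T)$. The procedure receives a corner $(n,x)$ and the left data at $x$ of rows $n,\dots,t$. It returns:

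- a corner $(n',x')$ with $n\le n'\le t$ and $x\le x'\le x+h$, whose **progress** $(n'-n)+(x'-x)$ is at least $h$;
- the values of row $t$ on $[x,x')$;
- the left data at $x'$ of rows $n',\dots,t$.

**Base case.** If $h=1$, compute column $x$ of rows $n,\dots,t$ directly and return the corner $(n,x+1)$.

**Recursive case.** Start from $(m,y)=(n,x)$. While $(m-n)+(y-x)<h$, perform the following **round**.

1. Call $\mathrm{Advance}(m,y,h/2)$. Its top row is $u=\min(m+2h,T)$. Let $(m',y')$ be the corner it returns.
2. Test the block $(u,t]\times[y,y')$. If it is empty or red, set $(m,y)\leftarrow(m',y')$ and end the round.
3. Otherwise **backtrack**. By binary search with block tests, find the least $y^*\in[y,y')$ for which $(u,t]\times[y,y^*]$ is not red. That test yields a green cell $(m^*,y^*)$. Compute the outputs of $(u,t]\times[y,y^*)$, which is red or empty, and set $(m,y)\leftarrow(m^*,y^*)$.

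When the loop ends, return the corner $(m,y)$.

**Lemma 2.7.** *Advance meets its specification and performs at most two rounds. A round that backtracks gains more than $2h$ rows.*

*Proof.* We use induction on $h$. The invariant between rounds is that $(m,y)$ is a corner, row $t$ is known on $[x,y)$, and the left data at $y$ are known for rows $m,\dots,t$.

A round starts with $m<n+h$. Hence $u\le t$, and the recursive call has the data it needs. It returns row $u$ on $[y,y')$. Together with the left data at $y$, this supplies the inputs of every block tested in the round.

Suppose the round ends in step 2. The recursive call gives the new left data of rows $m',\dots,u$. The block's outputs give those of the higher rows, supplemented by the old left data if the block is narrower than $q$. Row $t$ comes from the block, or from the recursive call if $u=t$. The round makes progress at least $h/2$.

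Suppose it ends in step 3. Since $m^*>u$, the block $(u,t]\times[y,y^*)$ restores the invariant in the same way. Also $u<t\le T$, so $u=m+2h$ and $m^*-m>2h$.

Thus two rounds suffice. Each moves at most $h/2$ columns, so $x'\le x+h$. ∎

A backtrack costs a logarithmic factor more than a single test. The next lemma shows that backtracks are rare enough to absorb this factor. Give a backtrack the **charge** $h/2$ when it occurs in a call with parameter $h$.

**Lemma 2.8.** *The total charge in $\mathrm{Advance}(n,x,h)$, including all recursive calls, is at most $\min(n'-n,\,3h)$.*

*Proof.* The claim is clear for $h=1$. For $h>1$, we first show that the charge of a round is at most $2h$ and at most the number of rows it gains. Without a backtrack, this follows from the induction hypothesis. With one, the charge is at most $3h/2+h/2=2h$, and the round gains more than $2h$ rows.

Summing over the rounds gives the bound $n'-n$. If there are two rounds, the first gained fewer than $h$ rows. So the total charge is at most $h+2h$. ∎

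**Theorem 2.9.** *A monotone stencil with $d=1$ can be solved in $O(T\log^{\gamma+1}T)$ work. If it is simple, this is $O(T\log^2T)$ work, and the span is $O(T)$. These bounds apply to the calls and puts of Corollary 2.3.*

*Proof.* Call $\mathrm{Advance}(0,0,h)$ with zero left data, where $h$ is the least power of two that is at least $N_1+T$. Then $t=T$ and $x'\ge h-T\ge N_1$, so the call returns $G_T$.

Apart from backtracks, the work satisfies $C(h)\le2C(h/2)+O(h\log^\gamma h)$, which gives $O(T\log^{\gamma+1}T)$. A backtrack costs $O(\log^{\gamma+1}T)$ times its charge, and the total charge is $O(T)$ by Lemma 2.8.

For simple stencils, the span satisfies $C_\infty(h)\le2C_\infty(h/2)+O(\log^3h)$, so it is $O(T)$. ∎

## 3 Options with Two Exercise Boundaries

A **strangle** has exercise value $g_n=\max(S_n-K_n,\,K_n'-S_n)$. Give a green cell the color $+$ if $S_n-K_n\ge K_n'-S_n$, and the color $-$ otherwise.

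### 3.1 Properties of the Two Dividers

**Lemma 3.1.** *On an option lattice, a strangle with arbitrary strikes and exercise dates is an interval stencil.*

*Proof.* On an exercise date, a cell has color $+$ exactly when $S_n-K_n>\lambda_n$ and $S_n-K_n\ge K'_n-S_n$. Both inequalities persist as $x$ increases, the first by Lemma 2.2. Likewise, the color $-$ persists as $x$ decreases. ∎

Now consider any interval stencil, in its original coordinates. Extend each row to $\mathbb Z$ by cells of value $0$, colored $-$ on the left and $+$ on the right. Put $A(k)=k\log^{\gamma+1}k$.

**Lemma 3.2.** *Suppose a known column $z$ is red in all rows strictly between $n$ and $n'$. Then every trapezoid of size $k$ within rows $n,\dots,n'$ can be solved in $O(A(k)\log k)$ work.*

*Proof.* Perform the last step directly, and apply Lemma 2.5 to the others with $W=\{z\}$. A trapezoid to the right of $z$ has only the colors $0,+$ above its base, so it is monotone. One to the left is monotone after reflection. Theorem 2.9 therefore provides the subroutine. ∎

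There may be no column that stays red for long. In that case we will find two adjacent columns that turn green with opposite colors. Together they screen the higher rows from almost everything below.

### 3.2 Algorithm for Interval Stencils

The algorithm works in phases. A phase starts at a row $n<T$. It has a **reader** that returns any $k$ consecutive values of row $n$ in $O(A(k+\bar h)\log T)$ work, where $\bar h$ is the height of the preceding phase. Initially $n=0$ and $\bar h=1$.

**Climbing a column.** Let $n+\ell(z)$ be the first row above $n$ in which column $z$ is green. To find it, try $k=\bar h,2\bar h,4\bar h,\dots$, capped at $T-n$. For each $k$, read row $n$ on $[z-rk,z+rk]$. Run the algorithm of Lemma 2.5, with $W=\{z\}$, on the trapezoid with this base and top cell $(n+k,z)$. Stop at the first green cell in column $z$.

By the ordering guarantee of Lemma 2.5, every subroutine call made before stopping involves only steps in which $z$ is red. Theorem 2.9 applies to these calls, as in Lemma 3.2. The climb costs $O(A(\ell(z)+\bar h)\log T)$.

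If a climb finds no green cell up to row $T$, we finish. We read $O(T)$ values of row $n$ and compute $G_T$ by Lemma 3.2.

**Finding a screen.** A column to the left of $D_0$ first turns green with color $-$, and a column to the right of $D_0$ with color $+$. Bisect between two such columns, always keeping one of each kind. After $O(\log T)$ climbs, we have a cell $(n_-,z)$ of color $-$ and a cell $(n_+,z+1)$ of color $+$.

Let $h$ be the largest value of $\ell$ encountered, and put $n'=n+h$. Then $n<n_-,n_+\le n'$. The column attaining $h$ is red strictly between rows $n$ and $n'$, so Lemma 3.2 applies to these rows.

**Building the next reader.** Split row $n'$ into three parts.

- *Cells with $x\ge z+1+rh$.* A trapezoid from such cells down to row $n_+$ has its base in columns at least $z+1$. All these base cells have color $+$, so their values cost $O(1)$ each. Lemma 3.2 gives any $k$ consecutive values in $O(A(k+h)\log T)$ work.
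- *Cells with $x\le z-rh$.* Use row $n_-$ in the same way.
- *The remaining $2rh$ cells.* Compute them once from row $n$, using the old reader and Lemma 3.2, and store them.

The new reader never calls the old one. If $n'=T$, we use it to output $G_T$. Otherwise the next phase starts at $n'$.

**Theorem 3.3.** *An interval stencil can be solved in $O(T\log^{\gamma+3}T)$ work. This bound applies to the strangles of Lemma 3.1.*

*Proof.* Correctness was shown above. A phase of height $h$ costs $O(A(h+\bar h)\log^2T)$, where we set $h=T-n$ for a phase in which a climb finds no green cell. The heights sum to $T$, so the phases cost $O(A(T)\log^2T)$ in total. Producing the output adds $O(A(T)\log T)$. ∎

## 4 Options on Several Assets

### 4.1 Properties of the Green Region

A **basket** or **spread** option has $g_n=\sum_i\alpha_iS_n^i-K_n$, where $\alpha_i$ and $K_n$ may have either sign. A **max-call** has $g_n=\max_iS_n^i-K_n$.

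**Lemma 4.1.** *Consider an option lattice with arbitrary strikes and exercise dates.*

*(a) A basket or spread option is a monotone stencil after reflecting the coordinates with $\alpha_i<0$.*

*(b) Suppose the ratios $\sigma^i_n/\sigma_n^j$ do not depend on $n$, so that the equations $S^i_n=S_n^j$, $i\ne j$, define fixed hyperplanes. On a trapezoid whose base misses these hyperplanes, a max-call is monotone after reflecting some coordinates.*

*Proof.* (a) By Lemma 2.2 with $\alpha=|\alpha_i|$, the difference $g_n-\lambda_n$ is nondecreasing in $x_i$ if $\alpha_i\ge0$ and nonincreasing otherwise.

(b) One asset $i$ attains the maximum throughout the trapezoid. By Lemma 2.2, $g_n-\lambda_n$ is nondecreasing in $x_i$ there. By induction on $n$, the function $\lambda_n$ is nondecreasing in every coordinate. So $g_n-\lambda_n$ is nonincreasing there in each $x_j$ with $j\ne i$. ∎

### 4.2 Algorithm for Monotone Stencils in Higher Dimensions

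We use skewed coordinates. The algorithm **records** some green cells as it finds them. Let
$$\mu(x)=\max\big(\{0\}\cup\{m:\ (m,y)\text{ is recorded for some }y\le x\}\big).$$
The function $\mu$ is nondecreasing in $x$ and only grows during the computation. Cell $(\mu(x),x)$ is green or lies in row $0$, so its value costs $O(1)$. Call a cell $(m,x)$ **live** if $m>\mu(x)$.

Let $L=O(T)$ be a power of two that is at least $T$ and at least every $N_i$. We call $\mathrm{Visit}$ on the cube $(T-L,T]\times[0,L)^d$. Its rows below $0$ are placeholders and are never evaluated.

For a cube $Q=(n,n+h]\times[a,b]$ of side $h$, the procedure $\mathrm{Visit}(Q)$ does the following.

1. If $\mu(a)\ge n+h$, return.
2. If $\mu(b)\le n$, test $Q$. If it is red, store its outputs and return. Otherwise record the green cell found.
3. If $h>1$, halve all sides. Take the $2^d$ spatial subboxes in lexicographic order. For each, visit the lower subcube and then the upper one.

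**Lemma 4.2.** *The inputs of every tested cube are available when it is tested. At the end, all of row $T$ is available.*

*Proof.* Consider a finished leaf of the recursion. Either it is red and its outputs are stored, or it has no live cell. This includes unit cubes, to which step 1 or step 2 always applies.

Let $(m,x)$ with $x\ge0$ be an input of a tested cube $Q$. Then $m\ge n\ge\mu(b)\ge\mu(x)$. If $m=\mu(x)$, the value is available directly.

Otherwise the cell is live. In all $d+1$ coordinates it is at most some cell of $Q$, and the visiting order respects this partial order. So it lies in a finished leaf, which must be red. A cell outside that leaf depends directly on it, so it is one of the stored outputs.

At the end, each cell of row $T$ either has $\mu(x)=T$ or is a live cell in the top row of a red leaf. ∎

**Lemma 4.3.** *At most $O((L/h)^d\log L)$ cubes of side $h$ are visited.*

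*Proof.* Call a cube **split** if it reaches step 3, and let $s_h$ count the split cubes of side $h$. When a cube $(n,n+h]\times[a,b]$ reaches step 3, we have $\mu(b)>n$.

For $h<L$, the visited cubes of side $h$ form $2^ds_{2h}$ pairs, each consisting of a lower and an upper cube. Call a pair **double** if both its cubes are split.

Consider two pairs with the same rows $(n,n+2h]$. Suppose their spatial boxes are $[a,b]$ and $[a',b']$, where $a'=a+(jh,\dots,jh)$ for some $j\ge1$. At each level their ancestors occupy the same rows, so the visiting order separates the pairs by space. The pair at $a$ therefore comes first. If it is double, its upper cube leaves $\mu(b)>n+h$. Since $b\le a'$, the lower cube of the other pair returns in step 1, and that pair is not double.

Hence each range of rows has at most one double pair on each diagonal line of boxes. There are $L/(2h)$ ranges and at most $d(L/h)^{d-1}$ lines, so
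$$s_h\le2^ds_{2h}+d\,(L/h)^d.$$
Thus $s_h(h/L)^d$ grows by at most $d$ per level, starting from $s_L\le1$. The number of visited cubes of side $h<L$ is $2^{d+1}s_{2h}$, and the claim follows. ∎

**Theorem 4.4.** *For fixed $d\ge2$, a monotone stencil can be solved in $O(T^d\log^{d+2}T)$ work. This bound applies to the options of Lemma 4.1(a). The max-calls of Lemma 4.1(b) can be priced in $O(T^d\log^{d+3}T)$ work.*

*Proof.* Correctness follows from Lemmas 2.6 and 4.2. Keep the stored outputs in a balanced search tree. Keep $\mu$ in a $d$-dimensional Fenwick tree for prefix maxima [11], with $O(\log^dT)$ work per query or update.

A visit to a cube of side $h$ then costs $O(h^d\log^dT)$, including the test and the retrieval of its inputs. By Lemma 4.3, each of the $O(\log T)$ levels costs $O(T^d\log^{d+1}T)$.

For max-calls, use this algorithm as the subroutine in Lemma 2.5. ∎

The output of a general instance can depend on all $\Theta(T^d)$ values of $G_0$. As bounds for stencils, Theorems 2.9, 3.3 and 4.4 are therefore optimal up to logarithmic factors.

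## 5 The Cost of Finding the Divider

In this section the obstacle is a black box, and a **probe** reveals one value $g_n(x)$. Both lower bounds use $G_0=0$, $D_T=\{0\}$, and the binomial rule
$$\lambda_n(x)=\tfrac12\big(G_{n-1}(x-1)+G_{n-1}(x)\big).$$

We use the standard sensitivity argument [8]. Call a cell of an admissible instance **sensitive** if changing the obstacle at that cell alone can give an admissible instance with a different answer. An algorithm that is correct with probability at least $2/3$ on every admissible instance must probe each sensitive cell with probability at least $1/3$, because its two runs coincide until it does.

**Theorem 5.1.** *The dividers of all rows of an interval stencil can be listed in $\tilde O(T^{3/2})$ work. Listing them needs $\Omega(T^{3/2})$ expected probes in the worst case, even for monotone binomial obstacle stencils with integer obstacles of magnitude $O(T)$.*

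*Proof.* We may assume that $T$ is large. Let $k=\lfloor\sqrt T/2\rfloor$.

*Upper bound.* Compute rows $k,2k,3k,\dots$ in full. Each follows from the previous one by solving $O(T/k)$ trapezoids of size $k$, which takes $\tilde O(T)$ work by Theorem 3.3. The color of any cell can then be found from one trapezoid of size $O(k)$. Two binary searches in each row locate its dividers. The total work is $\tilde O(T^2/k+Tk)$.

*Lower bound.* For each $i=1,\dots,\lfloor T/(4k)\rfloor-1$, define a group of $2k$ rows starting at $n_i=2ki$, and put $M_i=3ki$. The obstacle equals $M_i$ throughout row $n_i$. For $k\le j<2k$, put $b_j=(2k-j)k$ and
$$g_{n_i+j}(x)=\begin{cases}0,&x<b_j,\\ M_i,&x=b_j,\\ M_i+j,&x>b_j.\end{cases}$$
All other rows have obstacle $0$. The groups lie below row $T/2$ and $k^2\le T/4$, so their rows contain columns $1,\dots,k^2$.

This instance is monotone, and it remains so if we lower one obstacle value in some row $n_i$ by $1$. To check this, note that all values are nonnegative, so cells with obstacle $0$ are red. By induction, the values in row $n_i+j$ are at most $M_i+j$ for $0\le j<2k$. Hence the cells with $x>b_j$ are green. The row before $n_i$ has values at most $M_i-k-1<M_i-1$, so row $n_i$ is entirely green.

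Now fix $i$ and $j\in[k,2k)$. The positions $b_j$ decrease with $j$. So all cells in columns at most $b_j$ are red in the rows strictly between $n_i$ and $n_i+j$. It follows that
$$\lambda_{n_i+j}(b_j)=2^{-j}\sum_{s=0}^j\binom js\,g_{n_i}(b_j-s).$$
In the original instance this equals $M_i$, and the cell $(n_i+j,b_j)$ is red. Lowering $g_{n_i}(y)$ for any $y\in(b_j-k,b_j]$ makes it green and moves the divider.

These intervals cover $1,\dots,k^2$. Each group therefore has $k^2$ sensitive cells, for a total of $\Omega(Tk)=\Omega(T^{3/2})$. ∎

Theorem 2.9 prices these same instances in $O(T\log^2T)$ work. The next result shows that the distinction between $-$ and $+$ in Theorem 3.3 is necessary.

**Theorem 5.2.** *Computing $G_T(0)$ for a binomial obstacle stencil needs $\Omega(T^2)$ expected probes in the worst case under either of the following promises, if no side information is supplied:*

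*(a) the red cells of each row form a possibly empty interval;*

*(b) the green cells of each row form a possibly empty interval.*

*Proof.* There are $\Omega(T^2)$ cells $(m,y)$ with $m\ge1$ and $m-T\le y\le0$. In each case we give an instance in which all of them are sensitive.

(a) Take $g_n\equiv n$. Every cell is green and $G_T(0)=T$. Raise $g_m(y)$ to $2^TT$. In each row $n>m$, the cells with $y\le x\le y+n-m$ now have $\lambda_n(x)\ge2^{T-n+m}T>T$, so they are red. All other cells remain green. The promise holds, and $G_T(0)>T$.

(b) Take $g_n\equiv0$. Every cell is red and $G_T(0)=0$. Raising $g_m(y)$ to $1$ creates exactly one green cell and makes $G_T(0)$ positive. ∎

## 6 Conclusion and Future Work

A monotone exercise region in each row is enough for nearly optimal lattice pricing in every fixed dimension. No regularity in time is needed. For black-box payoffs in one dimension, the price takes $\tilde\Theta(T)$ work while the boundary takes $\tilde\Theta(T^{3/2})$.

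These are operation counts in exact arithmetic. We have not implemented the algorithms or analyzed their behavior in floating point, where the Taylor shifts of Appendix A would need care.

Two questions remain. The lower bound of Theorem 5.1 uses an obstacle with many independent entries; can the divider of an ordinary call with an arbitrary strike schedule be listed in $\tilde O(T)$ work? And does Theorem 3.3 extend to convex red regions in higher dimensions, if each green cell supplies a separating half-space?

## Appendix A: Walls and Block Tests

### A.1 Proof of Lemma 2.5

Let $W(\rho)$ be the set of cells of the trapezoid within distance $\rho$ of $W$. For a power of two $k$, the procedure $\mathrm{Near}(n,k)$ receives row $n$ on $W(4rk)$ and returns row $n+k$ on $W(2rk)$. For $k=1$ it applies the stencil directly. For $k>1$ it has two stages.

1. Call $\mathrm{Near}(n,k/2)$ to obtain row $n+k/2$ on $W(rk)$. Extend this row to $W(3rk)$.
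2. Call $\mathrm{Near}(n+k/2,k/2)$ to obtain row $n+k$ on $W(rk)$. Extend this row to $W(2rk)$.

To extend a row, cover its missing cells by $O((h/k)^{d-1})$ grid boxes of side $k/2$, clipped to the row, each containing a missing cell. Solve the trapezoid of height $k/2$ under each box with the subroutine.

The base of such a trapezoid lies within distance $k/2+rk/2\le rk$ of a missing cell, and that cell is farther than $rk$ from $W$. So the base misses $W$. It lies in $W(4rk)$ in the first stage and in $W(3rk)$ in the second, so its values are known.

To solve the whole trapezoid, write its height as a sum of distinct powers of two in decreasing order. For each power $k$, call Near. Then complete the new row with $O((h/k)^d)$ trapezoids of size $k$. Their bases miss $W$ because $k+rk\le2rk$.

Each completion costs $O(A(h))$. There are at most $h/k$ calls of Near with parameter $k$. Excluding recursion, together they cost $O((h/k)^dA(k))=O(A(h))$. Summing over $k$ gives $O(A(h)\log h)$. The ordering guarantees follow directly from the recursion. ∎

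### A.2 Proof of Lemma 2.6

First compute the outputs as if every cell of $Q$ were red. These tentative outputs include the cells $(m,b)$ for $n<m\le t$. Apply $\chi$ to each of these cells, using its tentative value.

If $Q$ is red, all tentative values are correct and every answer is red. Otherwise, let $m$ be the lowest row of $Q$ that contains a green cell. Up to and including row $m$, the tentative values are the true values of $\lambda$. By monotonicity, $(m,b)$ is green. So the lowest non-red answer identifies a cell that really is green.

It remains to compute the tentative outputs.

**General weights.** Define an auxiliary stencil of radius $q$ on the trapezoid with top $[a,b]$ and rows $n,\dots,t$. Its base holds the inputs of row $n$, and zeros elsewhere. In higher rows the inputs keep their given values, and every other cell follows the linear rule. On $Q$, this stencil produces the tentative values.

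Let $W$ consist of the hyperplanes $x_i=a_i$ and $x_i=b_i$. All inputs above the base, and all outputs below the top, are within distance $q$ of $W$. If the base of a trapezoid misses $W$, its higher rows are farther than $q$ from $W$, so it is purely linear. One FFT convolution solves it in $O(k^d\log k)$ work, where $k$ is its size.

A product tree supplies the kernels of all dyadic ranges of rows in $O(h^d\log^2h)$ work. Lemma 2.5 now gives all tentative outputs in $O(h^d\log^2h)$ work.

**Simple stencils.** Renumber the block as $(0,H]\times[0,J)$, and let $\varphi(z)=\sum_{s=0}^2w(s)z^s$. Let $F_m(z)$ be the generating polynomial of the tentative row $m$. Then
$$F_m\equiv\varphi F_{m-1}+\beta_{m,0}+\beta_{m,1}z\pmod{z^J},$$
where $\beta_{m,0}$ and $\beta_{m,1}$ are computed in $O(1)$ work from the two left inputs of row $m-1$. Hence
$$F_m\equiv\varphi^mF_0+\sum_{j=0}^1z^j\sum_{k=1}^m\beta_{k,j}\,\varphi^{m-k}\pmod{z^J}. \tag{2}$$

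Let $\Phi$ be the linear map $P\mapsto P(\varphi)$ on polynomials of degree at most $H$. By (2), the top row needs $O(1)$ applications of $\Phi$ and one multiplication.

For a polynomial $F$ and an index $X$, the sequence $\big([z^X]\,\varphi^mF\big)_{m\le H}$ is the transpose of $\Phi$ applied to the vector $\big([z^{X-i}]F\big)_{i\le2H}$. By (2), each of the last two columns needs three such sequences, for $F=F_0$, $1$ and $z$, and two convolutions in $m$.

Completing the square factors $\Phi$ into at most two Taylor shifts, a scaling, and the substitution $z\mapsto z^2$. If $\varphi$ has degree at most one, a shift and a scaling suffice. A Taylor shift is a Toeplitz matrix between two diagonal matrices [3], and so is its transpose; see also [5].

The whole test therefore takes $O(1)$ convolutions of length $O(h)$, together with tables of powers and factorials. This is $O(h\log h)$ work and $O(\log^2h)$ span. ∎
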